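# Relevance Analysis over a Single Key Dependency: It Is NP-Hard to Tell Whether an Abstraction Needs Two Constants or Almost All

Claude

*Autonomous unpublished manuscript*

## Abstract

*Relevance analysis*, a central step in the goal-driven query answering technique of Tsamoura and Motik, deletes rules that cannot contribute to a query. To save work, it inspects an *abstraction*: a smaller instance into which the data maps homomorphically. Every abstraction is sound, but a coarse one can make useless rules look useful. We call an abstraction *precise* if the analysis returns the same rules on it as on the data, and we ask how small a precise abstraction can be found in polynomial time.

We show that, in the worst case and unless P = NP, one can do little better than to use the data itself. For one fixed key dependency, a fixed two-atom query, and some $\delta>0$, it is NP-hard to distinguish instances with $N$ constants that have a precise abstraction with two constants from those whose precise abstractions all have at least $N-N^{1-\delta}$ constants. Analogous gaps hold for the number of facts, and for the smallest model of ground equations with one disequation. Over binary predicates, a fixed Datalog program exhibits the gap with three constants in place of two. For constant-free dependencies with finite fixpoints, we show that these arities and numbers of constants cannot be lowered unless P = NP.

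## 1 Introduction

A query usually depends on only some of the rules that describe a domain. Which rules these are depends on the data, and finding them by evaluating all rules defeats the purpose. It is therefore natural to look for them on a small summary of the data.

### 1.1 Background: Relevance Analysis

Benedikt et al. [2] developed this idea for existential rules with equality, and Tsamoura and Motik [19] extended it to second-order dependencies. Their algorithm chooses an abstraction $B'$ of the base instance $B$, computes a fixpoint on $B'$, and traces the query answers backwards. In the experiments of [19], this step accounts for much of the gain over computing the chase in full.

The choice of $B'$ is left open, although the authors note that precision depends on it. Their example is the *critical instance* of Marnette [16], which merges all constants not mentioned in the rules. At the other extreme, $B'=B$ is precise but saves nothing. Intermediate summaries have been obtained by successive refinement in ontology reasoning [9] and in model checking [4], where finding a coarsest refinement is NP-hard.

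### 1.2 Background: Small Homomorphic Images

Some limits follow from results on colouring. For the rule $E(x,x)\to Q$ and a loop-free graph, the least number of constants in a precise abstraction is the chromatic number. Zuckerman [21] showed that this number is NP-hard to approximate within $N^{1-\varepsilon}$. Similar bounds are known for minimum consistent automata [3, 18]. In all of these results, the small solution grows with the input.

Much less is known when the small solution has constant size. It is NP-hard to colour a 2-colourable 3-uniform hypergraph with any constant number of colours [7]. The same follows for 3-colourable graphs by combining [12] with the recent theorem of Fei et al. [10]. For hypergraphs of larger constant uniformity, Khot and Saket [14] and Huang [13] obtained gaps of 2 versus $2^{(\log N)^\beta}$, for small $\beta>0$, under quasipolynomial reductions. We know of no stronger bound that applies to abstractions of constant size.

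### 1.3 The Need for a Stronger Lower Bound

These results leave room for a considerable improvement of relevance analysis. A 3-colourable graph can be coloured with $O(\sqrt N)$ colours in polynomial time [20]. One might therefore hope to find a precise abstraction of sublinear size whenever one of constant size exists. Failing that, one might hope at least to halve the data.

### 1.4 Our Contribution

We rule out both possibilities unless P = NP. Even when two constants suffice, no polynomial-time method is guaranteed to remove any fixed positive fraction of the constants without losing precision. The dependency we use says only that a ternary relation is contained in the graph of a function, so all recursion comes from equality reasoning.

Our reduction starts from the low-error PCP theorem of Dinur et al. [5]. As in the long code of Bellare et al. [1], most constants stand for Boolean functions of a local assignment. Merging such constants excludes assignments, and we decode the short lists that remain by the standard random choice argument [8, 15].

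The main difficulty is that constants belonging to *different* local assignments can be merged too. We control these merges using exponentially many codes that stay almost disjoint however their coordinates are rearranged. The construction uses the robustly self-ordered graphs of Goldreich and Wigderson [11], who already used such graphs to fix the positions of the bits of a string.

### 1.5 Summary of Contributions and Paper Structure

Our contributions are:

- NP-hardness of the gap 2 versus $N-N^{1-\delta}$ for one key dependency, with versions for facts and for ground equations;
- NP-hardness of the gap 3 versus $N-N^{1-\delta}$ for an equality-free Datalog program over unary and binary predicates; and
- polynomial-time algorithms for all smaller parameters, for constant-free dependencies with finite fixpoints.

Section 2 collects definitions and the published results we use. Section 3 states our results, and Section 4 presents the reduction. The longer proofs are in Appendices A–C.

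## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$, and logarithms are binary. Two cases are *NP-hard to distinguish* if a deterministic polynomial-time reduction maps satisfiable propositional formulas to the first case and unsatisfiable ones to the second. The length $n$ of the formula is always assumed to be sufficiently large, which can be ensured by padding.

**Dependencies.** We use the terminology of [19]. A *base instance* is a finite set of function-free relational facts over a fixed finite schema that excludes the query predicate $Q$. A dependency $\Sigma$ includes the rules defining $Q$. All dependencies in this paper are constant-free, and distinct constants may denote the same element.

Singularisation and Skolemisation turn $\Sigma$ into a logic program $P$, which is evaluated together with equality axioms $\mathrm{SG}(P)$. By [19, Sections 4.2–4.4], $\Sigma$ and $B$ entail $Q(\vec a)$ exactly when this fact is in the fixpoint of $P\cup\mathrm{SG}(P)$ on $B$. We call $\Sigma$ *terminating* if this fixpoint is finite for every $B$.

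**Relevance Analysis.** A base instance $B'$ is an *abstraction* of $B$ if $\eta(B)\subseteq B'$ for some mapping $\eta$ of constants to constants, called a *homomorphism*. Given $B'$, Algorithm 2 of [19] computes the fixpoint on $B'$ and marks the query answers. It then considers instances of the rules of $P\cup \mathrm{SG}(P)$ other than reflexivity. Whenever the head of an instance is marked and its body is in the fixpoint, the body is marked and the rule is *retained*.

Let $\mathrm{rel}(B')$ be the set of retained rules of $P$. Homomorphisms preserve query answers and rule instances, so

$$\mathrm{rel}(B)\subseteq\mathrm{rel}(B')\quad\text{whenever $B'$ is an abstraction of $B$.}\tag{1}$$

**Constraint Systems.** A *constraint* $\psi$ over an alphabet $\Gamma$ consists of a set $U_\psi$ of variables and a set $\mathrm{Sat}(\psi)\subseteq\Gamma^{U_\psi}$ of satisfying assignments. Throughout, $\ell=\sqrt{\log n}$.

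**Theorem 2.1** ([5]; see [6, Corollary 1.6]). *There are an integer $C\ge3$ and a polynomial-time algorithm that maps a formula $\varphi$ of length $n$ to a list $\Psi$ of constraints such that $|\Gamma|\le2^{C\ell}$, and $|U_\psi|\le C\ell$ and $\mathrm{Sat}(\psi)\ne\emptyset$ for all $\psi\in\Psi$. If $\varphi$ is satisfiable, some assignment satisfies all of $\Psi$. Otherwise, every assignment satisfies at most a fraction $n^{-2}$ of $\Psi$.*

This is the cited corollary with $\varepsilon=1/2$, repeated a constant number of times to reach error $n^{-2}$. The condition $\mathrm{Sat}(\psi)\neq\emptyset$ is harmless. If it fails, then $\varphi$ is unsatisfiable, and we instead take $2\lceil\ell\rceil$ variables over $2^{\lceil\ell\rceil}$ symbols, with one constraint per assignment that accepts only this assignment. We fix

$$t=\lfloor2^{\ell/C}\rfloor,\qquad\text{so that}\qquad t^{C\ell}\le n.\tag{2}$$

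**Explicit Constructions.** We use two further results.

**Theorem 2.2** (Naor and Naor [17]). *Given $k$ and $\varepsilon>0$, one can compute in time polynomial in $k/\varepsilon$ a list of strings $x\in\mathbb F_2^k$ on which, for each $v\ne0$, the average of $(-1)^{v\cdot x}$ has absolute value at most $\varepsilon$.*

**Theorem 2.3** (Goldreich and Wigderson [11]). *There are constants $d\in\mathbb N$ and $0<\rho\le1$ with the following property. For each sufficiently large $m$, one can construct in time polynomial in $m$ a simple graph $G$ of maximum degree at most $d$ on a set $[s]$, where $m\le s\le dm$, such that every permutation $\pi$ of $[s]$ satisfies*

$$|E(G)\,\triangle\,\pi(E(G))|\ \ge\ \rho\cdot|\{u:\pi(u)\ne u\}|.$$

## 3 Precise Abstractions

### 3.1 Precision and the Key Dependency

**Definition 3.1.** An abstraction $B'$ of $B$ is *precise* if $\mathrm{rel}(B')=\mathrm{rel}(B)$.

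In our lower bounds, $Q$ is nullary and is not entailed by $\Sigma$ and $B$. The analysis returns no rules exactly when $Q$ is absent from the fixpoint. Hence, in this situation,

$$B'\text{ is precise if and only if $\Sigma$ and $B'$ do not entail }Q.\tag{3}$$

This remains true with the unique-name optimisation of [19], so our lower bounds also apply to that variant.

Let $\Sigma_{\rm key}$ consist of the following conjuncts, where $f$ is an existentially quantified function variable.

$$T(x,y,z)\to f(x,y)\approx z\qquad\qquad \mathit{Zero}(x)\wedge \mathit{One}(x)\to Q$$

This dependency is terminating, as its fixpoints contain only terms of depth at most one. The first conjunct is equivalent to the key $T(x,y,z)\wedge T(x,y,z')\to z\approx z'$, and our results hold for both formulations. The instance

$$B_2=\{\mathit{Zero}(0),\mathit{One}(1)\}\cup\{T(x,y,x\wedge\neg y):x,y\in\{0,1\}\}$$

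has two constants and six facts. It satisfies the key and does not entail $Q$.

**Example 3.2.** The instance $B=\{\mathit{Zero}(a),\mathit{One}(b),T(b,c,a),T(b,d,b)\}$ does not entail $Q$. Its critical instance is imprecise because it merges $a$ and $b$. Merging only $c$ and $d$ is imprecise too, because functional reflexivity then gives $a\approx f(b,c)\approx f(b,d)\approx b$. In contrast, mapping $a,d$ to $0$ and $b,c$ to $1$ shows that $B_2$ is a precise abstraction of $B$.

### 3.2 The Lower Bounds

**Theorem 3.3.** *There is $\delta>0$ such that, for $\Sigma_{\rm key}$ and base instances $B$ with $N$ constants, the following cases are NP-hard to distinguish:*

1. *$B_2$ is a precise abstraction of $B$;*
2. *every precise abstraction of $B$ has at least $N-N^{1-\delta}$ constants.*

*The same holds with "facts" in place of "constants" throughout. Both statements hold even if $B$ satisfies the key and does not entail $Q$.*

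Precision can be checked in polynomial time (Section 3.3). Thus, unless P = NP, every polynomial-time procedure that always returns an abstraction has infinitely many inputs in case 1 on which its output is imprecise or has at least $N-N^{1-\delta}$ constants.

This also determines the best approximation ratio asymptotically. Returning the critical instance if it is precise, and $B$ otherwise, approximates the least number of constants within $N/2$ for $N\ge2$. Achieving $(1/2-\varepsilon)N$ is NP-hard for every fixed $\varepsilon>0$.

Our proof also yields a result about ground equational logic.

**Corollary 3.4.** *There is $\delta>0$ with the following property. Given equations of the form $f(a,b)\approx c$ and one disequation over $N$ constants, which together have an $N$-element model, it is NP-hard to distinguish whether they have a two-element model or all their models have at least $N-N^{1-\delta}$ elements.*

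Recursive rules can take over the role of equality, and a third constant lets us dispense with the ternary predicate.

**Theorem 3.5.** *There are $\delta>0$ and a Datalog program with four rules, no equality or constants, and predicates of arity at most two, for which the following cases are NP-hard to distinguish on base instances $B$ with $N$ constants:*

1. *some precise abstraction of $B$ has at most three constants;*
2. *every precise abstraction of $B$ has at least $N-N^{1-\delta}$ constants.*

### 3.3 What Is Possible in Polynomial Time

**Proposition 3.6.** *Fix a terminating constant-free dependency and integers $c,k\ge1$. Given $B$ with $N$ constants that has a precise abstraction with at most $c$ constants, one can find in polynomial time*

1. *a precise abstraction with at most $c$ constants, provided that $c=1$, or the base predicates have arity at most one, or $c=2$ and they have arity at most two; and*
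2. *in every case, a precise abstraction with at most $\max(c,N-k\log N)$ constants.*

*Proof.* Every instance maps into the critical instance of the schema, whose fixpoint is finite. As in [16], this bounds the depth of all derived terms by a constant. Thus, $\mathrm{rel}$ is computable in polynomial time.

For item 1, try the finitely many instances $B'$ over $c$ fixed constants. In the first two cases, a homomorphism from $B$ to $B'$ can be sought for each constant separately. In the third case, this is a 2-SAT problem.

For item 2, choose a set $X$ of $\min(N,c+\lceil k\log N\rceil)$ constants of $B$. For each of the polynomially many partitions of $X$ into at most $c$ classes, merge the constants in each class and test precision. One partition is induced by a homomorphism into the promised abstraction. This homomorphism factors through the resulting instance, which is therefore precise by (1). ∎

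Item 1 covers every pair of arity bound and $c$ not covered by Theorems 3.3 and 3.5. Item 2 shows that $N^{1-\delta}$ cannot be replaced by $O(\log N)$ unless P = NP.

Item 2 also points to a difficulty. Undoing merges never harms precision, so a reduction cannot make merging an all-or-nothing decision. It must recover a satisfying assignment from an arbitrary collection of merges that involves only a vanishing fraction of the constants.

## 4 Proving the Lower Bounds

### 4.1 Solution Overview

We first isolate the combinatorial content of the problem in *test systems* (Section 4.2). Their *events* will be partial assignments to the variables of a constraint system. Their *tests*, which make up almost all constants, will be Boolean functions of these assignments. Merging two tests refutes each assignment on which they differ.

If the constraint system is far from satisfiable, most constraints must keep long lists of unrefuted assignments. We hash these lists onto $O(\log n)$ buckets (Section 4.3) and take the tests from codes indexed by the buckets (Section 4.4). When every bucket contains an unrefuted assignment, hardly any test can be merged with another (Section 4.5). Finally, we express test systems as base instances (Sections 4.6 and 4.7).

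### 4.2 Test Systems

**Definition 4.1.** A *test system* consists of

- disjoint finite sets $E$ of *events* and $J$ of *tests*, and an event $\top\in E$;
- disjoint relations $\mathit{In},\mathit{Out}\subseteq E\times J$ that together mention every test; and
- a set $K$ of *clauses* $(e,X)$, where $e\in E$ and $\emptyset\ne X\subseteq E$.

A *solution* is a map $w:E\cup J\to\{0,1\}$ such that $w(\top)=1$ and every event $e$ with $w(e)=1$ satisfies the following: $w(j)=1$ for all $(e,j)\in \mathit{In}$; $w(j)=0$ for all $(e,j)\in \mathit{Out}$; and each clause $(e,X)$ has some $e'\in X$ with $w(e')=1$.

For a map $h$ defined on $J$, the events *refuted* by $h$ form the least set such that

- $e$ is refuted if $(e,j)\in \mathit{In}$, $(e,j')\in \mathit{Out}$, and $h(j)=h(j')$ for some $j,j'$; and
- $e$ is refuted if all events of $X$ are refuted for some clause $(e,X)$.

The map $h$ is *consistent* if it does not refute $\top$.

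A system is *binary* if $|X|\le2$ in each clause. To *binarise* a system, repeatedly replace a clause $(e,X)$ with $|X|>2$ by $(e,\{e_1,e'\})$ and $(e',X\setminus\{e_1\})$, where $e_1\in X$ and $e'$ is fresh. Solutions extend to the new system, and refuted events stay refuted.

### 4.3 Hashing Long Lists onto Few Buckets

There are too many Boolean functions of an assignment to use them all. We therefore use functions of a short hash value. The following lemma is proved in Appendix A by a standard moment argument.

**Lemma 4.2.** *Let $\Lambda=[n^{C^2}]$. Given $s\le\log^2n$, one can compute a list $H$ of functions $\Lambda\to[s]$ such that every $L\subseteq\Lambda$ with $|L|\ge t$ is mapped onto $[s]$ by all but a fraction at most $1/n$ of $H$. The running time is bounded by a polynomial in $n$ that does not depend on $s$.*

### 4.4 Codes That Cannot Be Aligned

A word $x\in\{0,1\}^s$ is a Boolean function of a bucket. For $\tau:[s]\to[s]$, let $x\circ\tau$ be the word whose $i$-th bit is $x_{\tau(i)}$.

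**Example 4.3.** Suppose that two constraints both use all $2^s$ words as tests. For any permutation $\tau$, we can merge each test $y$ of the second with the test $y\circ\tau$ of the first. This halves the number of tests. Yet it says only that the two buckets correspond under $\tau$, and by itself it excludes no bucket of either constraint.

The following theorem, proved in Appendix B, prevents such merging.

**Theorem 4.4.** *There is $\gamma>0$ with the following property. For each sufficiently large $m$, one can compute in time $2^{O(m)}$ a number $s\le dm$ and at least $2^{\gamma m}$ sets $W_b\subseteq\{0,1\}^s$ of a common size $M\ge2^{\gamma m}$ such that, for all $b\ne b'$ and every map $\tau:[s]\to[s]$,*

$$|W_b\cap\{y\circ\tau:y\in W_{b'}\}|\le2^{-\gamma m}M.$$

### 4.5 From Constraints to Test Systems

Let $\Psi$ be obtained from $\varphi$ by Theorem 2.1. A *scope* is the empty set, a set consisting of one variable of $\Psi$, or a set $U_\psi\cup U_{\psi'}$ for possibly equal $\psi,\psi'\in\Psi$. The events are the assignments $a\in\Gamma^U$ with $U$ a scope, and $\top$ is the empty assignment. The clauses are as follows, where $U\subsetneq U'$ range over scopes.

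$$(a',\{a'|_U\})\qquad\text{for }a'\in\Gamma^{U'}\tag{4}$$

$$(a,\{a'\in\Gamma^{U'}:a'|_U=a\})\qquad\text{for }a\in\Gamma^U\tag{5}$$

$$(\top,\mathrm{Sat}(\psi))\qquad\text{for }\psi\in\Psi\tag{6}$$

Let $\mu$ be the value of $|E|+|K|+1$ after binarisation. It is polynomial in $n$, since each scope has at most $n^{2C^2}$ assignments.

Let $p(n)$ be a polynomial bound on $|H|$ in Lemma 4.2. Choose $m=O(\log n)$ such that

$$2^{\gamma m}\ \ge\ n\cdot\max\big(|\Psi|\,p(n),\,2\mu\big).\tag{7}$$

Apply Theorem 4.4 to $m$, and then apply Lemma 4.2 to the resulting $s$, which is at most $\log^2n$ for large $n$. Identify each $\Gamma^{U_\psi}$ with a subset of $\Lambda$.

A *block* is a pair $b=(\psi,g)\in\Psi\times H$, where repeated entries of either list count as different. By (7), we can give each block its own set $W_b$. The tests are the pairs $(b,x)$ with $x\in W_b$.

For $b=(\psi,g)$ and an assignment $a$ whose domain contains $U_\psi$, let $b(a)=g(a|_{U_\psi})$. We put $(a,(b,x))$ into $\mathit{In}$ if $x_{b(a)}=1$, and into $\mathit{Out}$ otherwise. Let $S_\varphi$ be the binarisation of this system. Appendix C proves the following.

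**Theorem 4.5.** *The binary test system $S_\varphi$ is computable in polynomial time and satisfies $|J|\ge2n\mu$. If $\varphi$ is satisfiable, then $S_\varphi$ has a solution. Otherwise, every consistent map takes at least $(1-3/n)|J|$ values on $J$.*

### 4.6 Encoding Test Systems by a Key

Given a binary test system $S$, write each clause in one fixed way as $(e,\{e_1,e_2\})$, possibly with $e_1=e_2$. The constants of the instance $B(S)$ are the events, the tests, a fresh constant $0$, and fresh constants $u_{e,e_1}$. Its facts are

- $\mathit{Zero}(0)$ and $\mathit{One}(\top)$;
- $T(e,0,e)$ for each $e\in E$;
- $T(e,j,0)$ for each $(e,j)\in \mathit{In}$, and $T(e,j,e)$ for each $(e,j)\in \mathit{Out}$; and
- $T(e,e_1,u_{e,e_1})$ and $T(u_{e,e_1},e_2,0)$ for each clause $(e,\{e_1,e_2\})$.

No two $T$-facts agree on their first two arguments. Hence $B(S)$ satisfies the key and does not entail $Q$.

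**Lemma 4.6.** *Let $S$ be a binary test system.*

1. *If $S$ has a solution, then $B_2$ is an abstraction of $B(S)$.*
2. *Let $h$ map the constants of $B(S)$ into a set with a binary operation $f$. If $h(0)\ne h(\top)$, and $f(h(x),h(y))=h(z)$ for all $T(x,y,z)\in B(S)$, then $h$ is consistent on $J$.*

*Proof.* For item 1, extend a solution $w$ by $0\mapsto0$ and $u_{e,e_1}\mapsto w(e)\wedge\neg w(e_1)$. The conditions on $w$ ensure that each fact is mapped into $B_2$.

For item 2, we show by induction that $h(e)=h(0)$ for every refuted event $e$. If $(e,j)\in \mathit{In}$, $(e,j')\in \mathit{Out}$, and $h(j)=h(j')$, then

$$h(0)=f(h(e),h(j))=f(h(e),h(j'))=h(e).$$

Now let $(e,\{e_1,e_2\})$ be a clause with $h(e_1)=h(e_2)=h(0)$. Then $h(u_{e,e_1})=f(h(e),h(0))=h(e)$, and so

$$h(0)=f(h(u_{e,e_1}),h(e_2))=f(h(e),h(0))=h(e).$$

Since $h(\top)\ne h(0)$, the event $\top$ is not refuted. ∎

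*Proof of Theorem 3.3 and Corollary 3.4.* Let $B=B(S_\varphi)$, and let $N$ be its number of constants. Theorem 4.5 gives

$$N\le|J|+\mu\le(1+1/n)|J|\qquad\text{and}\qquad|B|\le2\mu|J|\le|J|^2/n.$$

If $\varphi$ is satisfiable, then $B_2$ is an abstraction of $B$ by Lemma 4.6, and it is precise by (3).

Suppose that $\varphi$ is unsatisfiable, and let $B'$ be a precise abstraction with homomorphism $\eta$. By (3), $\Sigma_{\rm key}$ and $B'$ have a model $I$ in which $Q$ is false. Lemma 4.6 applies to $h(v)=\eta(v)^I$, so Theorem 4.5 gives

$$|\eta(J)|\ge|h(J)|\ge(1-3/n)|J|\ge(1-4/n)N.\tag{8}$$

To count facts, let $B^*$ extend $B$ by $T(j,j',v_{j,j'})$ for all $j,j'\in J$, where the constants $v_{j,j'}$ are fresh. No test occurs as a first argument in $B$, so $B^*$ still satisfies the key and does not entail $Q$. Each homomorphism from $B$ to $B_2$ extends to $B^*$.

A precise abstraction of $B^*$ is also one of $B$. If $\varphi$ is unsatisfiable, it therefore contains at least $(1-3/n)^2|J|^2$ facts by (8). As $|B^*|\le(1+1/n)|J|^2$, this is at least $(1-7/n)|B^*|$.

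Choose a constant $\kappa$ such that $N$ and $|B^*|$ are at most $n^\kappa$, and let $\delta=1/(2\kappa)$. For $n\ge49$, both $N^{-\delta}$ and $|B^*|^{-\delta}$ are at least $7/n$. This proves the theorem.

For the corollary, take the equations $f(x,y)\approx z$ for $T(x,y,z)\in B$ and the disequation $0\not\approx\top$. They have an $N$-element model because $B$ satisfies the key. If $\varphi$ is satisfiable, then $B_2$ provides a two-element model. Otherwise, Lemma 4.6 and Theorem 4.5 apply to every model, which thus has at least $(1-4/n)N$ elements. ∎

### 4.7 Encoding Test Systems over Binary Predicates

*Proof of Theorem 3.5.* We use the following program, in which $F$ stands for "refuted".

$$\begin{aligned}
\mathit{In}(x,y)\wedge \mathit{Out}(x,y)&\to F(x)\\
\mathit{Left}(x,y)\wedge F(y)\wedge \mathit{Right}(x,z)\wedge F(z)&\to F(x)\\
\mathit{Cl}(x,y)\wedge F(y)&\to F(x)\\
\mathit{One}(x)\wedge F(x)&\to Q
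\end{aligned}$$

Let $B$ contain $\mathit{One}(\top)$ and the relations $\mathit{In}$ and $\mathit{Out}$ of $S_\varphi$. For each clause $(e,\{e_1,e_2\})$, it also contains $\mathit{Cl}(e,u)$, $\mathit{Left}(u,e_1)$, and $\mathit{Right}(u,e_2)$, where $u$ is fresh. Then $N\le|J|+\mu$. As $\mathit{In}$ and $\mathit{Out}$ are disjoint, no rule applies to $B$.

Suppose that $w$ is a solution. Let $\eta$ agree with $w$ on events and tests. Let it map the constant $u$ of a clause to the least $i\in\{1,2\}$ with $w(e_i)=1$, or to $0$ if there is none. We check that $\eta(B)\cup\{F(0)\}$ satisfies all four rules.

- The $\mathit{In}$-facts starting at $1$ end at $1$, and the $\mathit{Out}$-facts starting at $1$ end at $0$.
- The $\mathit{Left}$-facts starting at $1$ and the $\mathit{Right}$-facts starting at $2$ all end at $1$.
- No $\mathit{Cl}$-fact leads from $1$ to $0$.
- No $\mathit{In}$-, $\mathit{Out}$-, or $\mathit{Cl}$-fact starts at $2$, and $\mathit{One}$ holds only for $1$.

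Thus, $\eta(B)$ is a precise abstraction with at most three constants.

Conversely, take any precise abstraction, and define $I$ and $h$ as in Section 4.6. By induction, the first three rules give $h(e)\in F^I$ for each refuted event $e$. The last rule then shows that $h$ is consistent. Hence (8) holds if $\varphi$ is unsatisfiable, and we choose $\delta$ as before. ∎

## 5 Conclusion

We have shown that, unless P = NP, no polynomial-time choice of abstraction guarantees both precision and a constant-factor reduction of the data. This holds for a single key, even when six facts would suffice. The result concerns the worst case, so it is compatible with the good performance of relevance analysis observed in [19]. General guarantees will require restrictions on the data or the dependencies, or some loss of precision.

Two questions remain. First, one can always save $\Omega(\log N)$ constants when an abstraction of constant size is precise, whereas saving more than $N^{1-\delta}$ is hard, and we do not know where the threshold lies. Second, our reductions need recursion, supplied either by equality or by the rules. They therefore give no new bound for nonrecursive equality-free programs, which include graph and hypergraph colouring.

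## A Proof of Lemma 4.2

By rounding $s$ up and afterwards composing with a fixed surjection, we may assume that $s=2^r\le2\log^2n$. Identify $[s]$ with $\mathbb F_2^r$. Apply Theorem 2.2 with length $|\Lambda|r$ and $\varepsilon=n^{-3}$, and read each string as the table of a function $g:\Lambda\to\mathbb F_2^r$. This defines $H$. As $r\le n$, the running time is bounded as claimed.

It suffices to consider $|L|=t$. Fix a bucket $i$, let $k=2\lceil4C\ell\rceil$, and let

$$Y=\sum_{a\in L}\Big(\mathbf 1[g(a)=i]-\frac1s\Big)=\frac1s\sum_{a\in L}\ \sum_{v\ne0}(-1)^{v\cdot(g(a)+i)}.$$

First let $g$ be a uniformly random function, and expand $Y^k$ using the first expression. A term has expectation zero if some $a$ occurs in it exactly once. Each remaining term involves at most $k/2$ elements of $L$, so there are at most $t^{k/2}k^k$ such terms. Each has absolute value at most one. Hence $\mathbb E[Y^k]\le t^{k/2}k^k$.

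By the second expression, $Y^k$ is a linear combination of parity characters whose coefficients have total absolute value at most $t^k$. Drawing $g$ from $H$ therefore changes its expectation by at most $\varepsilon t^k$.

If $i\notin g(L)$, then $Y=-t/s$. Since $k$ is even, Markov's inequality gives

$$\Pr_{g\in H}[i\notin g(L)]\le(s^2k^2/t)^{k/2}+\varepsilon s^k.$$

For large $n$, we have $s^2k^2/t\le2^{-\ell/(2C)}$ and $s^k=2^{O(\ell\log\log n)}\le n$. Both summands are thus at most $n^{-2}$. Summing over the buckets, the probability that $g(L)\neq[s]$ is at most $2s/n^2\le1/n$. ∎

## B Proof of Theorem 4.4

*Step 1: the codes.* Let $G$ be the graph on $[s]$ from Theorem 2.3. Let $\mathcal I\subseteq\{0,1\}^s$ consist of the characteristic vectors of its independent sets, and let $M=|\mathcal I|$. Since $G$ has an independent set of size at least $s/(d+1)$, we have $M\ge2^{s/(d+1)}$.

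Greedily choose words $o_b\in\{0,1\}^s$ at pairwise Hamming distance at least $s/4$. A ball of radius $s/4$ contains at most $2^{5s/6}$ words, so we obtain at least $2^{s/6}$ of them. Let

$$W_b=\{x\oplus o_b:x\in\mathcal I\}.$$

All of this takes time $2^{O(m)}$.

*Step 2: few independent sets avoid many patterns.* A *pattern* is an assignment of bits to a set $Z$ of two vertices, other than the assignment $(1,1)$ to an edge. A word *avoids* the pattern if it differs from it on $Z$. Let $D=2(d^2+1)$. We show the following.

> (∗) Given $k$ patterns on pairwise disjoint sets, at most $(1-2^{-2d-2})^{k/D}M$ words of $\mathcal I$ avoid all of them.

Let $Z^+$ consist of $Z$ and its neighbours, so $|Z^+|\le2d+2$. At most $D$ vertices lie within distance two of $Z$. We can thus greedily select at least $k/D$ patterns whose sets $Z^+$ are pairwise disjoint.

Draw $x\in\mathcal I$ uniformly, and condition on its bits outside one selected $Z^+$. There are at most $2^{2d+2}$ completions, all equally likely. One of them places the pattern on $Z$ and zeros on $Z^+\setminus Z$. So $x$ avoids this pattern with conditional probability at most $1-2^{-2d-2}$. The other selected patterns lie outside $Z^+$, so these bounds multiply. This proves (∗).

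*Step 3: every map produces many patterns.* Fix $b\ne b'$ and $\tau:[s]\to[s]$, and let $z=o_b\oplus(o_{b'}\circ\tau)$. We must count the words $x\in\mathcal I$ for which some $y\in\mathcal I$ satisfies

$$x_u=y_{\tau(u)}\oplus z_u\qquad\text{for all }u\in[s].\tag{9}$$

As $y$ determines $x$, it also suffices to bound the number of such $y$. Let $\alpha=\rho/(64d)$. We find at least $\alpha s/2$ patterns on disjoint sets that are avoided by every such $x$, or else by every such $y$.

Assume first that the image of $\tau$ has at most $(1-\alpha)s$ elements. A fibre of size $q$ contains at least $(q-1)/2$ disjoint pairs, so there are at least $\alpha s/2$ disjoint pairs $\{u,v\}$ with $\tau(u)=\tau(v)$. For each pair, (9) gives $x_u\oplus x_v=z_u\oplus z_v$. Thus $x$ avoids $(0,0)$ if this value is one, and it avoids $(1,0)$ otherwise.

Assume now that the image is larger. Then $\tau$ agrees with a permutation $\pi$ on a set $A$ of more than $(1-\alpha)s$ vertices. Call an edge $\{u,v\}$ of $G$ *useful* if $\{\pi(u),\pi(v)\}$ is not an edge, or $z_u=1$, or $z_v=1$. There are at least $\rho s/32$ useful edges, as the following two cases show.

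- Suppose that $\pi$ moves at least $s/8$ vertices. By Theorem 2.3, it maps at least $\rho s/16$ edges to nonedges.
- Suppose that $\pi$ moves fewer. Since $o_b$ and $o_{b'}$ differ in at least $s/4$ positions, at least $s/8-\alpha s$ vertices $u\in A$ satisfy $\pi(u)=u$ and $z_u=1$. At most one vertex of $G$ is isolated, as swapping two such vertices would contradict Theorem 2.3. For large $s$, these vertices therefore meet at least $(s/8-\alpha s-1)/2\ge s/32$ edges.

At most $\alpha ds=\rho s/64$ edges have an endpoint outside $A$. Hence at least $\rho s/64$ useful edges lie inside $A$, and they contain a matching of size at least $\rho s/(128d)=\alpha s/2$.

For an edge $\{u,v\}$ of this matching, assign $(1\oplus z_u,\,1\oplus z_v)$ to $(\pi(u),\pi(v))$. This is a pattern because the edge is useful. Moreover, $y$ avoids it, since otherwise (9) would give $x_u=x_v=1$. These patterns lie on disjoint sets because $\pi$ is a permutation.

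In both cases, (∗) bounds the size of the intersection in the theorem by

$$(1-2^{-2d-2})^{\alpha s/(2D)}M.$$

Since $s\ge m$, every sufficiently small $\gamma>0$ satisfies all requirements. ∎

## C Proof of Theorem 4.5

The construction takes polynomial time because $m=O(\log n)$. By (7), we have $|J|\ge M\ge2n\mu$. Solutions extend under binarisation, and a map that is consistent after binarisation is also consistent before it. We can therefore work with the clauses (4)–(6).

Suppose that an assignment $\sigma$ satisfies all of $\Psi$. Let $w(a)=1$ exactly when $\sigma$ extends $a$, and let $w(b,x)=x_{b(\sigma)}$. Then $w$ is a solution.

Now suppose that $\varphi$ is unsatisfiable and that $h$ is consistent. For each scope $U$, let $L_U\subseteq\Gamma^U$ be the set of events not refuted by $h$. Clauses (4) and (5) give

$$L_U=\{a|_U:a\in L_{U'}\}\qquad\text{for all scopes }U\subseteq U'.\tag{10}$$

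Since $\top\in L_\emptyset$, every $L_U$ is nonempty. By (6), each $L_{U_\psi}$ contains an assignment satisfying $\psi$.

*Step 1: most lists are long.* Call $\psi$ *narrow* if $|L_{U_\psi}|<t$. Give each variable $v$ a value drawn uniformly and independently from $L_{\{v\}}$.

Let $\psi$ be narrow, and let $a\in L_{U_\psi}$ satisfy it. By (10), each $v\in U_\psi$ has fewer than $t$ possible values, one of which is $a(v)$. Thus $\psi$ is satisfied with probability at least $t^{-C\ell}$, which is at least $1/n$ by (2). By Theorem 2.1, the expected fraction of satisfied constraints is at most $n^{-2}$. Hence at most a fraction $1/n$ of the constraints are narrow.

*Step 2: most blocks use every bucket.* Call a block $(\psi,g)$ *full* if $g$ maps $L_{U_\psi}$ onto $[s]$. By Step 1 and Lemma 4.2, at least a fraction $1-2/n$ of the blocks are full.

*Step 3: few tests of a full block are merged.* Let $b=(\psi,g)$ be full, and let $b'=(\psi',g')$ be any block. For each $i\in[s]$, fullness and (10) provide an event $a_i\in L_{U_\psi\cup U_{\psi'}}$ with $b(a_i)=i$. Define $\tau(i)=b'(a_i)$.

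Suppose that $h(b,x)=h(b',y)$. If $x_i\ne y_{\tau(i)}$ for some $i$, then $a_i$ is related to one of these tests by $\mathit{In}$ and to the other by $\mathit{Out}$. So $a_i$ is refuted, contrary to its choice. Therefore $x=y\circ\tau$.

If $b'=b$, then $\tau$ is the identity and the two tests coincide. If $b'\ne b$, then Theorem 4.4 leaves at most $2^{-\gamma m}M$ possibilities for $x$. Summing over $b'$ and using (7), at most $M/n$ tests of $b$ share their value with any other test.

Every block has exactly $M$ tests. Hence at least

$$(1-2/n)(1-1/n)|J|\ \ge\ (1-3/n)|J|$$

tests have a value under $h$ that no other test has. ∎
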